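# Tight Lower Bounds for Strategy Improvement via SMT Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the least inductive invariant of an affine loop in a template linear constraint domain, with the loop body abstracted en bloc. For a body with $k$ binary choices and a template with $m$ rows, the strategy improvement algorithm of Gawlitza and Monniaux selects one path per row. There are up to $2^{km}$ such selections, whereas their worst example needs $2^k$ steps. For all $k$ and $m$ we construct a loop, with auxiliary variables that the template does not track, on which *every* improvement operator goes through *all* $2^{km}$ selections. For finite invariants this is optimal up to a factor of 2. Similar loops decide the satisfiability of circuits with $km-1$ inputs, so no algorithm runs in time $2^{(1-\delta)km}\cdot\mathrm{poly}$ unless the Strong Exponential Time Hypothesis fails. We also treat the standard domains, where all variables are tracked. On loops with $N$ three-variable statements and a finite least invariant, the worst-case number of steps is superexponential for every operator: it is $2^{\Theta(N^2)}$ for intervals and $2^{\Theta(N^3)}$ for zones and octagons.

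## 1 Introduction

**Motivation.** A template linear constraint domain [18] describes a set of states by upper bounds on $m$ linear forms that are fixed in advance. Gawlitza and Monniaux [9] showed how to compute the least inductive invariant in such a domain without widening and without abstracting inside loop bodies. Their algorithm never lists the paths through a body. It keeps a *strategy*, which names one path for each template row. An SMT solver proposes better paths, and a linear program evaluates the new strategy.

The algorithm terminates because it does not use a strategy twice. A body with $k$ binary choices has up to $2^k$ paths, so this argument allows about $2^{km}$ steps. The exponential example in [9] needs only $2^k$ steps, one per path. The $\Pi^p_2$-hardness result of [9] already holds for one template row, so it does not explain the factor $m$ either. For a loop of size $N$, this leaves a gap between $2^{\Omega(N)}$ and $2^{O(N^2)}$ steps for intervals, and between $2^{\Omega(N)}$ and $2^{O(N^3)}$ steps for octagons.

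Counting all strategies looks very pessimistic. One might hope to do better by choosing improvements more cleverly, by remembering more paths, or by using another algorithm.

**Our Contribution.** We give lower bounds for all three approaches.

- For all $k,m\ge1$ we construct a loop with $2^k$ paths on which every improvement operator uses each of the $2^{km}$ assignments of paths to rows (Theorem 7). No loop with these parameters and a finite least invariant needs more than $2\cdot2^{km}$ steps. Our loop reads auxiliary variables that do not occur in the template.

- We reduce circuit satisfiability with $km-1$ inputs to the analysis of such loops (Theorem 9). Under the Strong Exponential Time Hypothesis (SETH), this excludes time $2^{(1-\delta)km}\cdot\mathrm{poly}$ for every algorithm, even for a fixed $k$ or a fixed $m$. For finite invariants, strategy improvement takes time $2^{k(m+1)}\cdot\mathrm{poly}$. With explicitly listed paths and parameter $m$, abstract unreachability is $\mathrm{W[P]}$-complete (Theorem 10).

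- For intervals, zones and octagons over all variables, we construct loops of size $N$ that need $2^{\Omega(N^2)}$, $2^{\Omega(N^3)}$ and $2^{\Omega(N^3)}$ steps, respectively (Theorem 13). These bounds are tight and unconditional. They apply to every method that ascends to the least invariant by solving for at most $2^{cN}$ paths at a time, for a constant $c>0$.

- For loops with $v$ variables and $P$ paths, the Exponential Time Hypothesis (ETH) excludes time $P^{o(v)}\cdot\mathrm{poly}$ for intervals and $P^{o(v^2)}\cdot\mathrm{poly}$ for zones and octagons (Theorem 14). These exponents are tight as well.

**Related Work.**

*Strategy Iteration.* Max-strategy iteration for templates is due to Gawlitza and Seidl [11]. The SMT-based version [9, 10] has been extended to Boolean control variables [16] and made local [14]. We know of no earlier lower bound for it that holds for all operators and whose exponent grows with the product $km$.

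For games and Markov decision processes there are strong lower bounds for particular improvement rules, for instance [8] and, with many actions per state, [2]. In the discounted setting, such bounds have to depend on the rule. A non-optimal strategy can always be improved by switching some state to its optimal action, so one switch per state suffices. Theorem 7 shows that template analysis has no such shortcut.

*Complexity.* Besides $\Pi^p_2$-completeness [9], it is known that interval analysis with explicit paths is at least as hard as solving parity games [12]. Chatterjee et al. [5] prove NP-completeness for several classes of linear equations with minima and maxima. Monniaux and Seidl [17] show that, under standard conjectures, an invariant does not suffice to certify its own optimality. Our subject is the exponent of the running time.

*Borrowed Techniques.* A counter that stops at the first witness is the idea behind the hardness proof in [9]. Our polytope $K$ is a degenerate Klee–Minty cube [15]. The fact that a linear program can follow an iterated fold (Lemma 4) is familiar from [4] and from the sawtooth constructions of [20, 3]. Evaluating circuits by linear inequalities goes back to [6] and has been used for $\mathrm{W[P]}$-hardness [1, 21]. Section 5 makes a map monotone by adding a dominant common term, in the spirit of [19].

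Our new ingredient is a way to divide the $km$ branch decisions of one computation among $m$ template rows. All rows share the same $k$ choices in the program text, and a wrong decision in any row stops the iteration.

## 2 Basics

**Loops and Abstract Semantics.** We use the language of [9] with rational coefficients. Statements over real variables are built from affine assignments and non-strict affine guards by sequencing ($;$) and binary choice ($\mid$). A *path* of a statement is obtained by resolving its choices.

A *loop* $G$ consists of a choice-free initialization, a body $s$, and possibly an error guard at the loop head. We assume that the initialization produces at least one state. We write $|G|$ for the bit length of the loop together with its template.

A template is a matrix $T$ with rows $T_1,\dots,T_m$. An abstract value $d\in(\mathbb R\cup\{\pm\infty\})^m$ stands for $\gamma(d)=\{x\mid Tx\le d\}$. It is *finite* if all its entries are real. We set
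$$[\![s]\!]^\sharp_i(d)=\sup\{T_ix'\mid s\text{ leads from some }x\in\gamma(d)\text{ to }x'\}.$$
This is the maximum of $[\![\pi]\!]^\sharp_i(d)$ over the paths $\pi$ of $s$.

Let $c$ be the least abstract value that contains the initial states. In all our examples $c=0$. We call $d$ *closed* under a path $\pi$ if $[\![\pi]\!]^\sharp(d)\le d$. It is *inductive* if $d\ge c$ and it is closed under all paths. The least inductive value is denoted by $d^*$. The error is *abstractly reachable* if some state in $\gamma(d^*)$ satisfies the error guard.

**Strategy Improvement.** A *strategy* $\sigma$ assigns to every row a path or the symbol $\mathsf{init}$. We put $F_\sigma(d)_i=[\![\sigma(i)]\!]^\sharp_i(d)$ in the first case and $F_\sigma(d)_i=c_i$ in the second.

A *run* starts with $d^0=c$ and with the strategy $\sigma_0$ that is $\mathsf{init}$ everywhere. As long as $d^{r-1}$ is not inductive, it performs a step:

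1. Choose $\sigma_r\ne\sigma_{r-1}$ such that $F_{\sigma_r}(d^{r-1})_i>d^{r-1}_i$ for every row $i$ that has changed.
2. Let $d^r$ be the least fixpoint of $F_{\sigma_r}$ above $d^{r-1}$.

An *improvement operator* is any rule for making the choice in 1. The algorithm of [9] starts from $-\infty$, but under every operator it reaches $(\sigma_0,d^0)$ within $2m$ steps. We do not count these steps. By construction and by the Knaster–Tarski theorem,
$$d^{r-1}\le F_{\sigma_r}(d^{r-1}),\qquad\text{and}\qquad d^r\le D\ \text{ whenever }\ d^{r-1}\le D\text{ and }F_{\sigma_r}(D)\le D. \tag{1}$$

**Theorem 1** ([9, Sections 5 and 6], building on [11])**.** *If $d^*$ is finite, then every run ends with $d^*$ and uses no strategy twice. Each $d^r$ is the greatest finite vector with $d\le F_{\sigma_r}(d)$. It is obtained from a linear program of polynomial size that depends only on $\sigma_r$.*

The following upper bounds are easy consequences.

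**Lemma 2.** *Consider a loop with $P\ge2$ paths and $m$ template rows.*

1. *If $d^*$ is finite, then every run has at most $2P^m$ steps, and $d^*$ can be computed in time $P^{m+1}|G|^{O(1)}$.*
2. *In general, abstract unreachability has certificates that consist of one out of $P+2$ values per row and can be checked in time $P\,|G|^{O(1)}$.*

*Proof.* Since $c\le d^r$, no row returns to $\mathsf{init}$. The set of rows that carry a path therefore only grows. While this set has $h$ elements, at most $P^h$ strategies are available. Hence there are at most $P+\dots+P^m\le2P^m$ steps. Each step can be carried out with $mP+1$ linear programs of polynomial size.

For the second claim, let $J=\{i\mid d_i^*<\infty\}$. Infinite bounds impose no constraint, so $d^*|_J$ is the least inductive value for the template consisting of the rows in $J$. The certificate is $J$ together with the last strategy of a run for this smaller template. The verifier solves the linear program of Theorem 1. It then checks, path by path, that the result is inductive, and that it excludes the error. ∎

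**The Tent Map.** Let
$$\tau_0(z)=2z,\qquad \tau_1(z)=2-2z,\qquad \tau=\min(\tau_0,\tau_1).$$
The map $\tau$ is 2-Lipschitz on $\mathbb R$ and maps $[0,1]$ onto itself. It equals $\tau_\beta$ on $Z_\beta$, where $Z_0=(-\infty,\frac12]$ and $Z_1=[\frac12,\infty)$.

For $t\in[0,1]$ put $g_j(t)=\tau^j(t)$, so that $0\le g_j(t)\le2^jt$. The *cell* of a word $b\in\{0,1\}^n$ is
$$I_b=\{t\in[0,1]\mid g_{j-1}(t)\in Z_{b_j}\text{ for }j=1,\dots,n\}.$$

**Lemma 3.** *The cells are the $2^n$ closed dyadic intervals of length $2^{-n}$, and $g_n$ maps each of them affinely onto $[0,1]$. The midpoint $t_b$ of $I_b$ satisfies $|g_{j-1}(t_b)-\frac12|\ge2^{j-n-2}$ for $j=1,\dots,n$.*

*Proof.* The first claim follows by induction, since each new letter selects one half of a cell. The midpoint is an odd multiple of $2^{-n-1}$. Hence $g_{j-1}(t_b)$ is an odd multiple of $2^{j-n-2}$, whereas $\frac12$ is an even multiple of it. ∎

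We divide words into blocks of length $k$. The $l$-th position of block $i$ is $\langle i,l\rangle=(i-1)k+l$.

## 3 A Loop That Requires Every Strategy

The average of the $m$ bounds will serve as a counter $t$ that moves from 0 to 1. To move it through the cell $I_b$, row $i$ will have to select the path whose name is block $i$ of $b$.

**Following the Orbit by Linear Programming.** Fix $k,m\ge1$ and put
$$n=km,\qquad\theta=\frac1{8m},\qquad\varepsilon=\frac{\theta^n}{12}.$$
For $z=(z_0,\dots,z_n)$ we define
$$e_{j,\beta}(z)=\tau_\beta(z_{j-1})-z_j,\qquad \Lambda(z)=\sum_{j=0}^n\theta^jz_j,\qquad \|z\|=\sum_{j=0}^n\theta^j|z_j|.$$
Let $K$ be the polytope of all $z\in[0,1]^{n+1}$ with $e_{j,\beta}(z)\ge0$ for $j=1,\dots,n$ and $\beta=0,1$. It contains the orbit $g(t)=(g_0(t),\dots,g_n(t))$ of every $t\in[0,1]$. On an orbit,
$$e_{j,\beta}(g(t))=\begin{cases}0&\text{if }g_{j-1}(t)\in Z_\beta,\\ 4\,|g_{j-1}(t)-\frac12|&\text{otherwise.}\end{cases}\tag{2}$$

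**Lemma 4.** *If $t\in[0,1]$, $z\in K$ and $z_0\le t$, then $\Lambda(z)\le\Lambda(g(t))-\frac12\|g(t)-z\|$.*

*Proof.* Let $\Delta=g(t)-z$. We have $\Delta_0\ge0$. For $j\ge1$,
$$\Delta_j\ge\tau(g_{j-1}(t))-\tau(z_{j-1})\ge-2|\Delta_{j-1}|,$$
and therefore $\Delta_j\ge|\Delta_j|-4|\Delta_{j-1}|$. Summing with weights $\theta^j$ gives $\Lambda(\Delta)\ge(1-4\theta)\|\Delta\|\ge\frac12\|\Delta\|$. ∎

**The Loop.** The construction has one more parameter, which controls how far the counter advances.

**Definition 1 (Gains).** A *gain* is a system $Q$ of linear inequalities in $z$ and further variables $y$, one of which is $y_{\rm out}$. We require that
$$\varphi(z)=\max\{y_{\rm out}\mid (z,y)\text{ satisfies }Q\}$$
exists and lies in $[0,1]$ for all $z\in K$, and that $|\varphi(z)-\varphi(z')|\le3\max_j|z_j-z_j'|$ on $K$.

The loop $G_{k,m}(Q)$ has the variables $x_1,\dots,x_m$, $z$ and $y$. Its template bounds $x_1,\dots,x_m$ from above and has no other rows. The abstraction thus forgets $z$ and $y$, which act as fresh inputs in each iteration. We write $\bar x$ for the average of the entries of a vector $x$. The initialization is $x:=0$, and the body is
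$$\begin{aligned}
s\;=\;\;&z\in K;\quad Q;\quad z_0\le\bar x;\\
&x_i:=\Lambda(z)+\varepsilon y_{\rm out}\ \text{ for all }i;\\
&(B_{1,0}\mid B_{1,1});\ \cdots;\ (B_{k,0}\mid B_{k,1}).
\end{aligned}$$
Here the first line is a conjunction of affine guards, and $B_{l,\beta}$ is the affine assignment
$$x_i:=x_i-m\,\theta^{\langle i,l\rangle}\,\tau_\beta\bigl(z_{\langle i,l\rangle-1}\bigr)\quad\text{for all }i.$$
We identify the paths of $s$ with the words $\pi\in\{0,1\}^k$.

For $t\in[0,1]$ define the vector $h(t)$ by
$$h_i(t)=\Lambda(g(t))-m\sum_{l=1}^k\theta^{\langle i,l\rangle}g_{\langle i,l\rangle}(t)+\varepsilon\varphi(g(t)).$$
The blocks partition $\{1,\dots,n\}$, so the terms $g_1,\dots,g_n$ cancel in the average. Moreover, $\Lambda(g(t))\ge t$, $g_j(t)\le2^jt$ and $m\sum_{j\ge1}(2\theta)^j\le\frac13$. Hence
$$\bar h(t)=t+\varepsilon\varphi(g(t))\qquad\text{and}\qquad h_i(t)\ge\tfrac23t\ge0.\tag{3}$$

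**Lemma 5.** *Let $d$ be finite with $\bar d\ge0$, and put $t=\min(\bar d,1)$. Then*
$$[\![\pi]\!]^\sharp_i(d)=h_i(t)-m\sum_{l=1}^k\theta^{\langle i,l\rangle}\,e_{\langle i,l\rangle,\pi_l}(g(t)).$$
*In particular, $[\![s]\!]^\sharp(d)=h(t)$.*

*Proof.* The left-hand side is the maximum of
$$\Lambda(z)-m\sum_{l=1}^k\theta^{\langle i,l\rangle}\tau_{\pi_l}(z_{\langle i,l\rangle-1})+\varepsilon\varphi(z)$$
over all $z\in K$ with $z_0\le t$. We compare such a $z$ with $g(t)$ and put $\Delta=g(t)-z$.

When $g(t)$ is replaced by $z$, the first term drops by at least $\frac12\|\Delta\|$, by Lemma 4. The second term changes by at most $2m\theta\|\Delta\|=\frac14\|\Delta\|$. The third changes by at most $3\varepsilon\theta^{-n}\|\Delta\|=\frac14\|\Delta\|$. So the maximum is attained at $z=g(t)$, which gives the formula.

By (2), the subtracted sum is non-negative, and for each $i$ some path makes it zero. ∎

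**Lemma 6.** *The value $d^*$ is finite. If $\varphi(g(t))=0$ for some $t\in[0,1]$, then $\bar{d^*}\le t$. If there is no such $t$, then $\bar{d^*}>1$.*

*Proof.* By monotonicity and Lemma 5, $h(1)$ is inductive, so $0\le d^*\le h(1)$. If $\varphi(g(t))=0$, then $h(t)$ has average $t$ by (3), and so it is inductive too. Finally, suppose that $t=\bar{d^*}\le1$. Then $d^*\ge h(t)$, and taking averages gives $\varphi(g(t))=0$. ∎

**Theorem 7.** *Let $k,m\ge1$, and let $Q$ be the gain $y_{\rm out}\le1$. Every run on $G_{k,m}(Q)$ uses each of the $2^{km}$ strategies that assign a path to every row.*

*Proof.* Here $\varphi\equiv1$, so the average of $d^r$ rises from 0 to a value above 1. Fix $b\in\{0,1\}^n$. There is a step $r$ with
$$\overline{d^{r-1}}\le t_b<\overline{d^r}.$$
We claim that $\sigma=\sigma_r$ assigns block $i$ of $b$ to row $i$, for every $i$. This proves the theorem.

The value $F_\sigma(d)$ depends only on $\bar d$, and it is monotone in $\bar d$. Let $D$ be its value for $\bar d=t_b$. By (1), $d^{r-1}\le F_\sigma(d^{r-1})\le D$. If $\bar D\le t_b$, then $F_\sigma(D)\le D$, and (1) gives $d^r\le D$. This contradicts the choice of $r$. Hence $\bar D>t_b$.

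By Lemma 5 and (3), $D\le h(t_b)$ and $\bar h(t_b)=t_b+\varepsilon$. It follows that
$$h_i(t_b)-D_i<m\varepsilon\quad\text{for every row }i.\tag{4}$$
If $\sigma(i)=\mathsf{init}$, then $D_i=0$, and the left-hand side of (4) is at least $\frac23t_b\ge2^{-n}/3\ge m\varepsilon$. So $\sigma(i)$ is a path $\pi$.

Suppose that $\pi_l\ne b_j$ for some $j=\langle i,l\rangle$. By Lemma 5, (2) and Lemma 3, the left-hand side of (4) is at least
$$m\theta^j\cdot4\cdot2^{j-n-2}=m(2\theta)^j2^{-n}\ge m\theta^n\ge m\varepsilon.$$
This contradicts (4), so $\pi$ is block $i$ of $b$. ∎

Together with Lemma 2, this places the worst-case number of steps between $2^{km}$ and $2\cdot2^{km}$, for every operator.

**Example 8.** Let $k=1$ and $m=2$, so that $\theta=1/16$. With the best choice of $y_{\rm out}$, the path $\beta\in\{0,1\}$ computes
$$x_1:=\Lambda(z)+\varepsilon-2\theta\,\tau_\beta(z_0),\qquad x_2:=\Lambda(z)+\varepsilon-2\theta^2\,\tau_\beta(z_1).$$
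The counter passes the points $\frac18,\frac38,\frac58,\frac78$ with the strategies $00,01,11,10$, in this order. Thus the second row has to abandon path 0 and later return to it.

## 4 A Lower Bound on the Complexity

We now choose a gain that vanishes on an orbit exactly when the orbit encodes a satisfying assignment of a circuit.

**Theorem 9.** *Given $k,m\ge1$ with $km\ge2$ and a Boolean circuit $\mathcal C$ with $km-1$ inputs, one can construct in polynomial time a loop with $k$ binary choices, $m$ template rows and a finite least invariant, such that the error is abstractly unreachable if and only if $\mathcal C$ is satisfiable.*

*Proof.* Let $n=km$, and call the inputs $w_1,\dots,w_{n-1}$. We write $\neg\mathcal C$ as a circuit of binary conjunctions and disjunctions over literals "$w_j=\beta$". This takes linear size.

The system $Q$ has a variable $y_u$ for every node $u$, and the following inequalities:

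- $y_u\le\frac12e_{j,1-\beta}(z)$, if $u$ is the literal "$w_j=\beta$";
- $y_u\le y_{u'}$ and $y_u\le y_{u''}$, if $u=u'\wedge u''$;
- $y_u\le\frac12(y_{u'}+y_{u''})$, if $u=u'\vee u''$;
- $y_{\rm out}\le\frac12(y_{\rm root}+1-z_n)$.

All variables can be maximized simultaneously, by evaluating conjunctions as minima and disjunctions as averages. On $K$, the values of the literals and of $1-z_n$ lie in $[0,1]$ and are 3-Lipschitz in the maximum norm. Minima and averages preserve both properties. So $Q$ is a gain.

We have $\varphi(g(t))=0$ exactly if $g_n(t)=1$ and the root evaluates to 0. The first condition says that $g_{n-1}(t)=\frac12$. By Lemma 3, applied to words of length $n-1$, it holds exactly at the midpoints $t_w$ with $w\in\{0,1\}^{n-1}$.

At $t_w$, Lemma 3 and (2) show that a literal has a positive value if and only if it is true under $w$. By induction, the same holds for every node. Thus the zeros of $\varphi\circ g$ are the points $t_w$ with $\mathcal C(w)=1$, and all of them are smaller than 1.

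We take $G_{k,m}(Q)$ with the error guard $\bar x\ge1$. The claim follows from Lemma 6. All coefficients have $O(n\log(2m))$ bits. ∎

SETH states that there is no $\delta>0$ such that, for every clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$ [13].

The class $\mathrm{W[P]}$ consists of the parameterized problems that can be decided in fixed-parameter tractable time with $f(\kappa)\log(\text{size})$ nondeterministic bits, where $\kappa$ is the parameter and $f$ is computable. Deciding whether a circuit accepts an input with exactly $\kappa$ ones is complete for this class [7].

**Theorem 10.**

1. *Let $0<\delta<1$. Suppose that abstract reachability for loops with $k$ binary choices and $m$ template rows can be decided in time $2^{(1-\delta)km}|G|^{O(1)}$, either for one fixed $k\ge1$ and all $m$, or for one fixed $m\ge1$ and all $k$. Then satisfiability of arbitrary circuits $\mathcal C$ with $\nu$ inputs can be decided in time $2^{(1-\delta)\nu}|\mathcal C|^{O(1)}$. In particular, SETH fails.*
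2. *For loops whose body is an explicit list of paths, abstract unreachability with parameter $m$ is $\mathrm{W[P]}$-complete.*

*Proof.* For the first claim, add a bounded number of unused inputs so that $\nu+1$ is a multiple of the fixed parameter. Then apply Theorem 9.

For the second claim, membership is Lemma 2(2). For hardness, take a circuit with $\nu\ge2$ inputs and a weight $\kappa$. Put $k=\lceil\log_2\nu\rceil$ and $m=\kappa+1$. Build a circuit that reads $\kappa$ indices of $k$ bits each, checks that they are distinct and in range, and evaluates the given circuit on the corresponding input. Pad it to $km-1$ inputs, apply Theorem 9, and list the $2^k\le2\nu$ paths. ∎

## 5 Intervals, Zones and Octagons

The loops above have more than $km$ variables, and the template ignores most of them. We now use a standard template over *all* variables. For intervals it consists of the forms $\pm x$. Zones add the differences $x-x'$, and octagons add all forms $\pm x\pm x'$.

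In this section, the *size* of a loop is its number of elementary statements, each of which may mention at most three variables. To keep the size small, we store intermediate points of the orbit in the invariant itself, and we use one piece of code for all blocks.

**Arrays.** Fix $q\ge2$. Put $L=q-1$ for intervals, and $L=q^2-1$ for zones and octagons. We implement an array $Y[0],\dots,Y[L]$ with $O(q)$ variables and $O(q)$ statements per access, so that every cell $Y[i]$ is a template form and the following holds.

- A read $a:=Y[p]$ copies the cell and leaves the array unchanged.
- A write $Y[p]:=a$ is enabled if and only if $a\ge0$. Afterwards $Y[p]=a$, the other cells of $Y$ are at most 0, and every variable of $Y$ equals 0 or $a$.

For intervals, $Y[i]$ is a variable $\xi_i$. With $i$ ranging over $0,\dots,L$, the two operations are
$$\begin{aligned}
\text{read:}\quad&\big|_i\,(p=i;\ a:=\xi_i),\\
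\text{write:}\quad&a\ge0;\ \ \xi:=0;\ \ \big|_i\,(p=i;\ \xi_i:=a).
\end{aligned}$$
For zones and octagons, $Y[iq+j]=\xi_i-\eta_j$ with $0\le i,j<q$. The operations are
$$\begin{aligned}
\text{read:}\quad&p':=p;\ \ \big|_i\,(p':=p'-iq;\ a:=\xi_i);\ \ \big|_j\,(p'=j;\ a:=a-\eta_j),\\
\text{write:}\quad&a\ge0;\ \ \xi:=0;\ \ \eta:=a;\ \ p':=p;\\
&\big|_i\,(p':=p'-iq;\ \xi_i:=a);\ \ \big|_j\,(p'=j;\ \eta_j:=0).
\end{aligned}$$
Here $\xi:=0$ and $\eta:=a$ assign to all entries, one at a time. A nondeterministic choice of $p\in\{1,\dots,L\}$ also takes $O(q)$ statements, using two successive choices when $L=q^2-1$.

A concrete array remembers only its last write. The invariant, however, keeps a separate bound for every cell.

**The Loop.** Let $k\ge2$. In this section we put
$$n=kL,\qquad W=4^k,\qquad\varepsilon=W^{-L}=4^{-n}.$$
The loop $H_{q,k}$ has three arrays $U,V,X$ and a constant number of scratch variables. All variables are initialized to 0. We use the abbreviations
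$$\begin{aligned}
\mathsf{fold}&=\ (z\le\tfrac12;\ z:=2z\ \mid\ z\ge\tfrac12;\ z:=2-2z),\\
\mathsf{load}(p)&=\ a:=\tfrac12(U[p-1]+V[p-1]);\ \ z:=\tfrac12(U[p-1]-V[p-1]).
\end{aligned}$$
The body executes one of the following four statements and then resets the scratch variables to 0. An exponent $k$ denotes $k$ copies in sequence.
$$\begin{aligned}
s_{\rm in}&=\ a:=X[0];\ \ a\le1;\ \ U[0]:=2a;\ \ V[0]:=0\\
s_{\rm up}&=\ \text{choose }p;\ \ \mathsf{load}(p);\ \ (a:=4a;\ \mathsf{fold})^k;\ \ U[p]:=a+z;\ \ V[p]:=a-z\\
s_{\rm top}&=\ X[L]:=\tfrac12(U[L]+V[L])+1\\
s_{\rm down}&=\ \text{choose }p;\ \ a:=X[p];\ \ (a:=a/4)^k;\ \ X[p-1]:=a
\end{aligned}$$
The loop has size $O(q+k)$ and $2^kq^{O(1)}$ paths. Its constants have $O(\log q)$ bits.

For $t\in[0,1]$ and $0\le i\le L$, let $u_i^\pm(t)=W^it\pm g_{ik}(t)$. For $t\ge t'$ we have
$$u_i^\pm(t)-u_i^\pm(t')\ge(W^i-2^{ik})(t-t').\tag{5}$$
So these functions are non-decreasing and non-negative. For $i\ge1$, the factor in (5) is at least $W^i/2$.

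Suppose that $X[0]=t\in[0,1]$. Executing $s_{\rm in}$ and then $s_{\rm up}$ with $p=1,\dots,i$ produces $U[i]=u_i^+(t)$ and $V[i]=u_i^-(t)$. If we continue up to $L$, and then execute $s_{\rm top}$ and $s_{\rm down}$ with $p=L,\dots,1$, we obtain $X[0]=t+\varepsilon$. Hence a state with $X[0]=1$ is reachable.

**Barriers.** The next lemma says that $s_{\rm up}$ is monotone, and that a wrong branch causes a loss. A formula with $\pm$ stands for two formulas with matching signs.

**Lemma 11.** *Let $t\in[0,1]$, $1\le i\le L$ and $A\in\mathbb R$. Assume that $a\pm z\le A\pm g_{(i-1)k}(t)$, and put $\lambda=A-a$. Then $\lambda\ge0$, and:*

1. $Wa\pm\tau^k(z)\le WA\pm g_{ik}(t)-\frac12W\lambda$.
2. *If $t=t_b$ with $b\in\{0,1\}^n$, and $\tau^{l-1}(z)\in Z_{1-b_j}$ for some $j=\langle i,l\rangle$, then $\lambda\ge2W^{i-1}\varepsilon$.*

*Proof.* The assumption says that $|z-g_{(i-1)k}(t)|\le\lambda$. Thus $|\tau^k(z)-g_{ik}(t)|\le2^k\lambda\le\frac12W\lambda$, which gives the first claim.

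In the second claim, $\frac12$ lies between $\tau^{l-1}(z)$ and $g_{j-1}(t_b)$. By Lemma 3,
$$2^{l-1}\lambda\ge|\tau^{l-1}(z)-g_{j-1}(t_b)|\ge2^{j-n-2}.$$
Put $\mu=n-(i-1)k$, so that $\mu\ge k\ge2$. Then $\lambda\ge2^{-\mu-1}\ge2\cdot4^{-\mu}=2W^{i-1}\varepsilon$. ∎

Let $E(t)$ be the abstract value with the bounds
$$U[i]\le u_i^+(t),\qquad V[i]\le u_i^-(t),\qquad X[i]\le W^it\qquad(0\le i\le L),$$
and with $\infty$ in all other rows. It is non-decreasing in $t$, and $c\le E(0)$. Its bounds are non-negative, so after a write only the written cell has to be checked. Clearly $E(t)$ is closed under $s_{\rm in}$ and $s_{\rm down}$. By Lemma 11(1) it is closed under $s_{\rm up}$.

This already shows that $d^*$ is finite. Take $E(1)$ and raise the bound on each $X[i]$ to $W^i(1+\varepsilon)$. The result is closed under $s_{\rm top}$, and the guard $a\le1$ keeps it closed under $s_{\rm in}$. So it is inductive. If $M$ is its largest finite bound, it remains inductive when all variables are further confined to $[0,M]$.

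An executable path through $s_{\rm up}$ determines the index $p$ and a word in $\{0,1\}^k$ that records its branches in the $k$ folds. We say that a set $\Pi$ of paths *covers* $b\in\{0,1\}^n$ if, for every $i$, it contains such a path with index $i$ whose word is block $i$ of $b$. A set of $S$ paths covers at most $S^L$ words.

**Lemma 12.** *If $\Pi$ does not cover $b$, then some $D$ with $E(t_b-2\varepsilon)\le D\le E(t_b)$ is closed under all paths in $\Pi$.*

*Proof.* Let $\ell\ge1$ be an index for which the required path is missing. We obtain $D$ from $E(t_b)$ by lowering the bounds on $U[i]$ and $V[i]$ by $W^i\varepsilon$, for all $i\ge\ell$. Since $n\ge2$, we have $t_b\ge2^{-n-1}\ge2\varepsilon$. By (5), $D\ge E(t_b-2\varepsilon)$. In particular, all bounds of $D$ are non-negative.

Closure under $s_{\rm in}$ and $s_{\rm down}$ is unaffected. The statement $s_{\rm top}$ now writes at most $W^Lt_b-W^L\varepsilon+1=W^Lt_b$.

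For $s_{\rm up}$ with index $i$, we apply Lemma 11 with $A=W^{i-1}t_b$ if $i\le\ell$, and with $A=W^{i-1}(t_b-\varepsilon)$ if $i>\ell$. For $i\ne\ell$, its first part gives the bounds of $D$. For $i=\ell$, every executable path in $\Pi$ with this index takes a branch that disagrees with $b$. By the second part, its outputs are then at least $\frac12W\lambda\ge W^\ell\varepsilon$ below $u_\ell^\pm(t_b)$, as required. ∎

**Counting Rounds.** We prove the lower bound for a class of methods that is much larger than strategy improvement.

**Definition 2 (Ascents).** An *$S$-path ascent* with $R$ rounds is a sequence of abstract values $c=d^0,d^1,\dots,d^R$ with $d^R\ge d^*$, together with sets $\Pi_1,\dots,\Pi_R$ of at most $S$ paths each. We require $d^r\le D$ for every $D\ge d^{r-1}$ that is closed under all paths in $\Pi_r$.

So each round may keep all bounds found so far, select any $S$ paths, and compute their least invariant above the current value exactly. Widening is not allowed. By (1), every run of strategy improvement that ends with $d^*$ is an $m$-path ascent.

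**Theorem 13.** *For each of the three domains, $H_{q,q}$ has size $O(q)$, has $2^qq^{O(1)}$ paths and has a finite least invariant. Every $S$-path ascent on it has more than $\frac12(2^q/S)^L$ rounds.*

*Consequently, for every improvement operator, the worst-case number of steps on loops of size at most $N$ with a finite least invariant is $2^{\Theta(N^2)}$ for intervals, and $2^{\Theta(N^3)}$ for zones and octagons.*

*Proof.* List the midpoints of the cells as $t_{(1)}<\dots<t_{(2^n)}$, and put $t_{(0)}=0$. Consecutive points differ by at least $2\varepsilon$. Let $B=S^L+1$.

Suppose that $d^{r-1}\le E(t_{(h)})$ and $h+B\le2^n$. Among the next $B$ midpoints there is one, say $t_b$, whose word is not covered by $\Pi_r$. The value $D$ of Lemma 12 satisfies $D\ge E(t_{(h)})\ge d^{r-1}$. Hence $d^r\le D\le E(t_{(h+B)})$.

By induction, $d^r\le E(t_{(rB)})$ as long as $rB\le2^n$. In that case $d^r$ bounds $X[0]$ by a number below 1. But $X[0]=1$ is reachable, and $d^R\ge d^*$. Therefore
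$$R>2^n/B\ge\tfrac12(2^q/S)^L.$$

For $S\le2^{q/2}$ this is at least $2^{qL/2-1}$. The case $S=m=O(q^2)$ is included once $q$ is large. This gives the lower bounds $2^{\Omega(N^2)}$ and $2^{\Omega(N^3)}$.

Conversely, a loop of size $N$ has at most $2^N$ paths and $3N$ variables. Its template has $O(N)$ rows for intervals and $O(N^2)$ rows otherwise. The upper bounds follow from Lemma 2(1). ∎

Thus storing even a $2^{-\delta q}$ fraction of $2^q$ paths, for fixed $\delta>0$, leaves the number of rounds superexponential, although one round suffices if all paths are stored. The price of polynomial space is that the same paths must be found again and again.

**Arbitrary Algorithms.** ETH states that there is a $\delta_0>0$ such that 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta_0n})$ [13].

**Theorem 14.** *Assume ETH, and let $f$ be any function. Abstract reachability for loops with $v$ variables and $P$ paths cannot be decided in time $f(v)\,P^{o(v)}|G|^{O(1)}$ for intervals. For zones, and for octagons, it cannot be decided in time $f(v)\,P^{o(v^2)}|G|^{O(1)}$.*

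*Proof.* Fix $q$. Let $\Psi$ be a formula with three literals per clause and no repeated clauses, padded to $n=kL$ variables with $k\ge2$.

We modify $H_{q,k}$ as follows. The array $X$ is replaced by a single variable $x$, which plays the role of $X[0]$. There are three copies of the pair $U,V$, each with its own $s_{\rm in}$ and $s_{\rm up}$. The error guard is $x\ge1$. The statements $s_{\rm top}$ and $s_{\rm down}$ are replaced by one alternative for each clause.

This alternative treats the three literals in turn. Suppose that literal number $\iota\in\{1,2,3\}$ concerns the variable $j=\langle i,l\rangle$ and is false when that variable has the value $\beta$. Using copy $\iota$ of the arrays, we execute
$$\mathsf{load}(i);\quad\mathsf{fold}^{\,l-1};\quad z\in Z_\beta;\quad a_\iota:=a/W^{i-1}.$$
The alternative ends with the guard $a_1=a_2=a_3$ and the assignment $x:=a_1+\varepsilon$.

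Assume that $\Psi$ is unsatisfiable, and let $x=t\in[0,1]$. Choose $b$ with $t\in I_b$, and a clause that $b$ falsifies. By running $s_{\rm in}$ and $s_{\rm up}$, we can place $u^\pm_{i-1}(t)$ into each copy, for the index $i$ needed by the corresponding literal. The alternative for this clause then passes all its guards and sets $x=t+\varepsilon$. Hence the error is reachable, even concretely.

Now assume that $b$ satisfies $\Psi$. Give all three copies the bounds of $E(t_b)$, and bound $x$ by $t_b$. This value is closed under all copies of $s_{\rm in}$ and $s_{\rm up}$. Every clause has a literal that is true under $b$. If its guard $z\in Z_\beta$ is passed, then Lemma 11(2) with $A=W^{i-1}t_b$ gives $a_\iota\le t_b-2\varepsilon$. So the new value of $x$ is below $t_b$. The value is therefore inductive, and it excludes the error.

The number $v=\Theta(q)$ of variables does not depend on $\Psi$. For fixed $q$, the loop has bit length polynomial in $n$, and it has $O(n^32^{3k})\le2^{4k}$ paths once $n$ is large. An algorithm with running time $f(v)P^{\rho(v)}|G|^{O(1)}$ thus decides $\Psi$ in time $2^{4\rho(v)n/L}n^{O(1)}$. In each case of the theorem, $\rho(v)/L$ tends to 0 as $q$ grows. A sufficiently large $q$ contradicts ETH. ∎

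By Lemma 2(2), time $P^{O(v)}|G|^{O(1)}$ suffices for intervals and $P^{O(v^2)}|G|^{O(1)}$ for zones and octagons.

## 6 Conclusion

We have shown that counting strategies gives the true worst case of strategy improvement via SMT solving, whatever improvement operator is used. For the standard domains this worst case is superexponential in the size of the loop. Under SETH and ETH, the dependence on the number of template rows is inherent in computing least invariants, and is not a defect of this particular algorithm.

Two gaps remain. For fixed $m$, the conditional lower bound $2^{(1-\delta)km}$ and the upper bound $2^{k(m+1)}$ differ essentially by the cost of one pass over the paths. Also, we have proved the superexponential bounds of Theorem 13 for ascents only, and we do not know whether some other method runs in time $2^{O(N)}$. Finally, our loops rely on exponentially small increments, so it would be interesting to know how the algorithm behaves on perturbed programs.

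## References

1. K. Abrahamson, R. Downey, M. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Ann. Pure Appl. Logic* 73, 1995.
2. K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. *CDC*, 2020.
3. B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84, 2022.
4. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
5. K. Chatterjee, R. Luo, R. Saona, J. Svoboda. Linear equations with min and max operators: Computational complexity. *AAAI*, 2025.
6. D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.
7. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
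8. O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
9. T. M. Gawlitza, D. Monniaux. Improving strategies via SMT solving. *ESOP*, 2011. arXiv:1101.2812.
10. T. M. Gawlitza, D. Monniaux. Invariant generation through strategy iteration in succinctly represented control flow graphs. *Log. Methods Comput. Sci.* 8(3:29), 2012.
11. T. Gawlitza, H. Seidl. Precise relational invariants through strategy iteration. *CSL*, 2007.
12. T. Gawlitza, H. Seidl. Precise interval analysis vs. parity games. *FM*, 2008.
13. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62, 2001.
14. E. G. Karpenkov, D. Monniaux, P. Wendler. Program analysis with local policy iteration. *VMCAI*, 2016.
15. V. Klee, G. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
16. D. Monniaux, P. Schrammel. Speeding up logico-numerical strategy iteration. *SAS*, 2014.
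17. D. Monniaux, H. Seidl. Max-policy iteration, revisited. arXiv:2606.10717, 2026.
18. S. Sankaranarayanan, H. Sipma, Z. Manna. Scalable analysis of linear systems using mathematical programming. *VMCAI*, 2005.
19. S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.
20. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
21. Parameterized complexity of bilevel linear optimization. arXiv:2612.28938, 2026.
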